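# Realizable Supply Rates and the Limits of δ-Dissipativity in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arcak and Martins certify global asymptotic stability (GAS) of Nash equilibria by matching a game to an evolutionary dynamics model (EDM) through a quadratic supply rate. We ask which supply rates can occur. Suppose that a supply rate admits at least one game with strict inequality. We prove that some Nash stationary EDM is δ-dissipative with it if and only if every game that it admits strictly has a unique Nash equilibrium. The EDM that we construct generalizes the Brown–von Neumann–Nash dynamics. It is decentralized when the supply rate is a sum over populations, and may otherwise use the states and payoffs of all populations. We also show that, without a term quadratic in the payoff velocity, no Nash stationary EDM takes the test beyond weighted contractive games. With such a term, the test is exact for the stability of an affine game under all constant payoff shifts, whichever Nash stationary EDM is given. Two examples for the Smith dynamics show that the test then goes beyond weighted contraction, and that it is not exact for nonlinear games.

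## I. Introduction

In a population game, many agents revise their strategies in response to payoffs that depend on how all agents are distributed among the strategies. An EDM describes the aggregate effect of the revisions. The Nash equilibria predict the outcome when they form a GAS set.

Hofbauer and Sandholm [2] established GAS for several classes of dynamics in contractive games, and Fox and Shamma [3] explained their results through δ-passivity. Arcak and Martins [1] replaced the passivity supply rate with an arbitrary quadratic form $\Pi$. In their theorem, GAS follows when the EDM is δ-dissipative with supply rate $\Pi$ and the payoff Jacobian satisfies the complementary inequality.

### A. Motivation

The theorem in [1] allows any $\Pi$, but each of its applications there uses a positively weighted sum of the passivity supply rates of the populations. These certify the *weighted contractive* games, such as the congestion game with mixed autonomy. To learn how much further the theorem can go, one must know which supply rates belong to some Nash stationary EDM. We call these *realizable*.

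### B. Main Contributions and Comparison to Previous Work

Our main result, Theorem 1, characterizes realizability for every supply rate that admits some game strictly. The only obstruction is that a strictly admitted game may have several equilibria. When there is no such game, we give formulas for the EDM and its storage function. Section I-C describes the information that this EDM needs.

The other results locate the limits of the method.

- If the block $\Pi_{11}$ vanishes, as in all the numerical tests and examples of [1], then only weighted contractive games can be certified (Theorem 2).
- For any given Nash stationary EDM, GAS of an affine game under every constant payoff shift is equivalent to δ-dissipativity with one explicit supply rate (Theorem 3). Some nonlinear games are GAS under every shift, yet have no certificate (Section V-B).
- Strict certification of a polytope of Jacobians by some EDM, not necessarily decentralized, reduces to finitely many determinants and linear matrix inequalities (LMIs). No LMI family of supply rates of polynomial size is exact (Propositions 1 and 2).

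Work after [1] has extended the sufficient conditions to strategy-dependent revision rates [5], infinite strategy sets [6] and anticipatory payoffs [7]. The closest converse results that we know are [8], [9], which show that passivity of certain dynamics is necessary for stability across (generalized) contractive games, and [4], which excludes a δ-passivity surplus for payoff monotonic dynamics with at least three strategies. In those results the form of the supply rate is fixed. Here both the supply rate and the EDM vary.

Complete sets of incremental quadratic constraints are known for some static nonlinearities [10], and Theorem 2 is reminiscent of the rigidity of incremental multipliers in [11]. We show that the static incremental constraints of the best response map also decide a dynamic realization problem. The construction combines the excess payoff idea of Brown and von Neumann [14] with Fitzpatrick's function [12], in the form that it takes for general quadratic forms [13].

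### C. Information Requirements: A Brief Discussion

In [1], each population observes only its own state and payoffs. We call such an EDM *decentralized*. Our impossibility results hold with or without this restriction, and so does Theorem 3.

The EDM of Theorem 1 is decentralized whenever the supply rate is a sum over populations. This includes the single-population case and the composite form in [1, Lemma 1 and Corollary 1]. For other supply rates it may use the entire state and payoff vector, and we do not settle whether this can be avoided.

### D. Outline of the Paper

Section II describes the model, and Section III proves the characterization. Section IV identifies cases in which weighted contraction cannot be improved. Section V treats affine games and gives the examples. Section VI discusses numerical tests. Two proofs are deferred to the appendices.

## II. Model Description

Population $r\in\{1,\dots,\rho\}$ has mass $m^r>0$ and $n^r\ge2$ strategies. Its state lies in $\mathbb X^r:=\{\xi\in\mathbb R^{n^r}_{\ge0}:\sum_i\xi_i=m^r\}$. We set $\mathbb X:=\prod_r\mathbb X^r\subset\mathbb R^n$, and denote its tangent space by $T\mathbb X$, which has dimension $d:=n-\rho$. The unit vectors are $e_i$, and $[s]_+:=\max\{s,0\}$. The graph of the best response map is
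$$
\Gamma:=\{(p,x)\in\mathbb R^n\times\mathbb X:\ y^Tp\le x^Tp\ \text{ for all }y\in\mathbb X\}.
$$
A *game* is a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, with Jacobian $DF$. Its set of Nash equilibria $NE(F):=\{x\in\mathbb X:(F(x),x)\in\Gamma\}$ is nonempty and compact.

**Definition 1 (EDM).** An EDM is a system $\dot x=\nu(x,p)$, where $\nu$ is Lipschitz on bounded subsets of $\mathbb X\times\mathbb R^n$ and $\nu(x,p)$ lies in the tangent cone of $\mathbb X$ at $x$. It is *Nash stationary* if $\nu(x,p)=0$ exactly when $(p,x)\in\Gamma$. It is *decentralized* if each $\nu^r$ depends only on $(x^r,p^r)$.

The Smith EDM [15] has both properties. It is given by
$$
\nu(x,p)=\sum_{i,j}x_i[p_j-p_i]_+(e_j-e_i),\tag{1}
$$
where the sum is over ordered pairs of strategies of the same population.

For a symmetric $\Pi\in\mathbb R^{2n\times2n}$ with $n\times n$ blocks $\Pi_{ij}$, we write $\pi(z):=z^T\Pi z$ for $z=(u,\zeta)\in\mathcal Z:=\mathbb R^n\times T\mathbb X$. We refer to both $\Pi$ and $\pi$ as the supply rate.

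**Definition 2 (δ-dissipativity [1]).** An EDM is δ-dissipative with supply rate (w.s.r.) $\Pi$ if there are nonnegative functions $S$ and $\sigma$ on $\mathbb X\times\mathbb R^n$, with $S$ continuously differentiable, each vanishing exactly where $\nu$ does, such that
$$
\frac{\partial S}{\partial x}\nu+\frac{\partial S}{\partial p}u\le-\sigma+\pi(u,\nu),\qquad x\in\mathbb X,\quad p,u\in\mathbb R^n.\tag{2}
$$
We call $\Pi$ *realizable* if some Nash stationary EDM is δ-dissipative w.s.r. $\Pi$.

**Definition 3 (Admissibility).** A matrix $J\in\mathbb R^{n\times n}$ is *admissible* for $\Pi$ if
$$
\pi(J\zeta,\zeta)\le0,\qquad\zeta\in T\mathbb X,
$$
and *strictly admissible* if the inequality is strict for $\zeta\ne0$. A game $F$ is (strictly) admissible if $DF(x)$ is for all $x\in\mathbb X$. The supply rate is *nonvacuous* if some matrix is strictly admissible. It is *separable* if $\pi(u,\zeta)=\sum_r\pi^r(u^r,\zeta^r)$.

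The *weighted passivity* supply rates are $u^TW\zeta$, where
$$
W=\operatorname{diag}(w^1I_{n^1},\dots,w^\rho I_{n^\rho}),\qquad w^r>0.\tag{3}
$$
They are separable and nonvacuous. A game is *weighted contractive* if it is admissible for one of them.

**Lemma 1.** If a Nash stationary EDM is δ-dissipative w.s.r. $\Pi$ and $F$ is admissible, then $NE(F)$ is GAS for $\dot x=\nu(x,F(x))$. In particular, if $NE(F)$ has an isolated point, then it has no other point.

*Proof.* The first claim is [1, Theorem 1]. Its proof does not use decentralization: (2) with $u=DF(x)\nu$ makes $S(x,F(x))$ a strict Lyapunov function.

Suppose that $NE(F)$ splits into two disjoint nonempty compact sets. Every trajectory converges to exactly one of them, and by stability both basins are open in $\mathbb X$. This is impossible because $\mathbb X$ is connected. ∎

## III. Realizable Supply Rates and a Characterization Theorem

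The characterization uses the cone
$$
\mathcal K:=\{(u,\zeta)\in\mathcal Z:\ \zeta^r_i>0>\zeta^r_j\ \Rightarrow\ u^r_i\ge u^r_j\quad\text{for all }r,i,j\}.
$$
In words, a strategy that gains mass has at least as large a payoff increment as any strategy of its population that loses mass. This cone is closed, is a product of cones $\mathcal K^r$ over the populations, and contains $\mathbb R^n\times\{0\}$ and $\{0\}\times T\mathbb X$.

**Theorem 1.** For a nonvacuous $\Pi$, the following are equivalent:

(i) $\Pi$ is realizable.

(ii) $\pi\ge0$ on $\mathcal K$.

(iii) Every strictly admissible game has exactly one Nash equilibrium.

If these conditions hold and $\Pi$ is separable, then a decentralized EDM realizes $\Pi$.

We need two lemmas for the proof.

**Lemma 2.** $\mathcal K=\{t(g-g'):\ t\ge0,\ g,g'\in\Gamma\}$.

*Proof.* Let $(u,\zeta)=(p,x)-(p',x')$ with both points in $\Gamma$. If $\zeta_i>0>\zeta_j$ within a population, then $x_i>0$ and $x'_j>0$. Thus $p_i\ge p_j$ and $p'_j\ge p'_i$, which give $u_i\ge u_j$.

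Conversely, scale $(u,\zeta)\in\mathcal K$ so that $\sum_i[\zeta_i^r]_+\le m^r$ for all $r$, and treat each population separately. Let $k$ minimize $u_k$ among the strategies with $\zeta_k>0$, or be arbitrary if there are none. With $\kappa:=m^r-\sum_i[\zeta_i]_+$, set
$$
p_i=\min\{u_i,u_k\},\quad p'=p-u,\quad x=[\zeta]_++\kappa e_k,\quad x'=[-\zeta]_++\kappa e_k.
$$
The maximal entries of $p$ are those with $u_i\ge u_k$, and they include the support of $x$. The maximal entries of $p'$ are those with $u_i\le u_k$, and they include the support of $x'$. Hence $(p,x)$ and $(p',x')$ lie in $\Gamma$, and their difference is $(u,\zeta)$. ∎

**Lemma 3.** Let $\Pi$ be nonvacuous, and let $(u,\zeta)\in\mathcal Z$ satisfy $\zeta\ne0$ and $\pi(u,\zeta)<0$. Then some strictly admissible $J$ satisfies $J\zeta=u$.

*Proof.* The graph over $T\mathbb X$ of a strictly admissible matrix is a $d$-dimensional subspace on which $\pi$ is negative definite. It contains independent vectors $z_2,\dots,z_d$ that are $\Pi$-orthogonal to $z_1:=(u,\zeta)$. The matrix $[z_i^T\Pi z_j]_{i,j=1}^d$ is then negative definite.

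Perturb $z_2,\dots,z_d$ slightly within $\mathcal Z$, so that this matrix remains negative definite and the $T\mathbb X$ components of $z_1,\dots,z_d$ form a basis. Their span is the graph of the required $J$. ∎

### A. Proof of Theorem 1

**Each of (i) and (iii) implies (ii).** Suppose that $\pi(u,\zeta)<0$ at a point of $\mathcal K$. We may assume $\zeta\ne0$. Otherwise we replace $\zeta$ with a small positive multiple of $e_i-e_j$, where $i\neq j$ belong to one population and $u_i\ge u_j$.

Lemma 2 gives $(p,x),(p',x')\in\Gamma$ with $x\ne x'$ and $\pi(p-p',x-x')<0$. We lower the entries of $p$ outside the support of $x$ slightly. This preserves these properties and makes every unused strategy strictly suboptimal.

By Lemma 3, some strictly admissible $J$ satisfies $J(x-x')=p-p'$. Take an affine scalar function $h$ with $h(x)=1$ and $h(x')=0$, and define
$$
F(y):=p+J(y-x)-\varepsilon h(y)(y-x).
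$$
This game is strictly admissible for small $\varepsilon>0$. Since $F(x)=p$ and $F(x')=p'$, both $x$ and $x'$ are equilibria.

Let $T$ be the tangent space of the smallest face of $\mathbb X$ containing $x$, and let $P$ be the orthogonal projection onto $T$. An equilibrium $y$ close to $x$ has the same support as $x$, so $y\in x+T$ and $PF(y)=0$. Choose $\varepsilon$ not to be an eigenvalue of $PJ|_T$. The inverse function theorem then forces $y=x$.

Thus $x$ is an isolated equilibrium and is not the only one. Condition (iii) fails, and so does (i) by Lemma 1.

**(ii) implies (iii).** Since $\pi(u,0)\ge0$, the function $\pi(\cdot,\zeta)$ is convex. For a strictly admissible $F$ and states $x,y$ with $\zeta:=x-y\ne0$, Jensen's inequality gives
$$
\pi(F(x)-F(y),\zeta)\le\int_0^1\pi\big(DF(y+t\zeta)\zeta,\zeta\big)\,dt<0.
$$
By Lemma 2, $x$ and $y$ cannot both be equilibria.

**(ii) implies (i).** Choose a dense sequence $g_k=(q_k,y_k)$ in $\Gamma$, and let $c_k:=2^{-k}(1+|g_k|)^{-4}$. For $z=(p,x)$, define
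$$
a_k(z):=[-\pi(g_k-z)]_+
$$
and
$$
\nu:=\sum_kc_ka_k\,(y_k-x),\qquad S:=\frac12\sum_kc_ka_k^2,\qquad\sigma:=\Big(\sum_kc_ka_k\Big)\Big(\sum_kc_ka_k^2\Big).\tag{4}
$$
On a bounded set, both $a_k$ and its Lipschitz constant are $O((1+|g_k|)^2)$. Hence $\nu$ is Lipschitz on bounded sets, and the series for $S$ converges locally uniformly together with its derivative. The vector $\nu$ lies in the tangent cone because each $y_k-x$ does.

The key quantity is
$$
\gamma:=\sum_kc_ka_k\,(g_k-z)\in\mathcal Z,
$$
whose second component is $\nu$. Whenever $a_k,a_l>0$, condition (ii) and Lemma 2 give
$$
2(g_k-z)^T\Pi(g_l-z)=\pi(g_k-z)+\pi(g_l-z)-\pi(g_k-g_l)\le-a_k-a_l.
$$
Multiplying by $c_kc_la_ka_l/2$ and summing, we obtain
$$
\pi(\gamma)\le-\sigma.\tag{5}
$$

Let $v:=(u,\nu)$. The left side of (2) is the derivative of $S$ with respect to $z$ in the direction $v$, which equals $2\gamma^T\Pi v$. The second component of $v-\gamma$ is zero, so $\pi(v-\gamma)\ge0$. Therefore
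$$
2\gamma^T\Pi v=\pi(v)+\pi(\gamma)-\pi(v-\gamma)\le\pi(v)-\sigma,
$$
which is (2).

It remains to identify the zero sets. If $z\in\Gamma$, then every $a_k$ vanishes by (ii), and so do $\nu$, $S$ and $\sigma$.

If $z\notin\Gamma$, we use a maximality argument as in [13, Theorem 30]. Take a strictly admissible $J$ and an equilibrium $y$ of the game $y\mapsto p+J(y-x)$. Then $g:=(p+J(y-x),y)$ lies in $\Gamma$, and $y\ne x$ because $z\notin\Gamma$. Hence $\pi(g-z)<0$. By density some $a_k(z)$ is positive, so $S,\sigma>0$. Now (5) gives $\pi(\gamma)<0$. Since $\pi\ge0$ on $\mathbb R^n\times\{0\}$, the second component $\nu$ of $\gamma$ is nonzero.

**The separable case.** Condition (ii) implies that $\pi^r\ge0$ on $\mathcal K^r$ for each $r$. Let $\iota^r$ be the largest dimension of a subspace of $\mathbb R^{n^r}\times T\mathbb X^r$ on which $\pi^r$ is negative definite. Such a subspace meets $\mathbb R^{n^r}\times\{0\}$ trivially, so $\iota^r\le n^r-1$.

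Since $\Pi$ is nonvacuous, Sylvester's law of inertia gives $\sum_r\iota^r\ge d$. Thus $\iota^r=n^r-1$, the corresponding subspace is a graph over $T\mathbb X^r$, and $\pi^r$ is nonvacuous. We apply (4) to each population and add the functions $S^r$ and $\sigma^r$. ∎

**Remark 1 (Relation to the Brown–von Neumann–Nash dynamics).** The EDM (4) arises when agents of population $r$ switch to strategy $j$ at rate $\sum_kc_ka_k\,(y_k)_j^r/m^r$. For one population of unit mass and $\pi=u^T\zeta$, the point $(0,e_j)\in\Gamma$ contributes the excess payoff $[p_j-x^Tp]_+$. Keeping only these points, with unit weights, gives the dynamics of [14] and their usual storage function. In general, (4) is designed for the given $\Pi$, and we do not claim that it satisfies positive correlation.

We say that $J$ has the *uniqueness property* if the game $Jx+b$ has exactly one equilibrium for every $b\in\mathbb R^n$. By Lemma 2, this is equivalent to
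$$
(J\zeta,\zeta)\notin\mathcal K,\qquad0\ne\zeta\in T\mathbb X.\tag{6}
$$

**Corollary 1.** A matrix is strictly admissible for some realizable supply rate if and only if it has the uniqueness property.

*Proof.* Necessity follows from Theorem 1(iii). If (6) holds, then $|u-J\zeta|$ has a positive minimum over the unit vectors of $\mathcal K$. For small $\varepsilon>0$, the supply rate $|u-J\zeta|^2-\varepsilon|\zeta|^2$ therefore satisfies (ii), and $J$ is strictly admissible for it. ∎

## IV. When Weighted Contraction Cannot Be Improved

Propositions 1–3 of [1] all assume $\Pi_{11}=0$. The next theorem determines the realizable supply rates of this kind, without assuming that they are nonvacuous or separable.

**Theorem 2.** Let $\Pi_{11}=0$. Then $\Pi$ is realizable if and only if there is a $W$ of the form (3) such that, on $\mathcal Z$,
$$
\pi(u,\zeta)=u^TW\zeta+\zeta^T\Pi_{22}\zeta\qquad\text{and}\qquad\zeta^T\Pi_{22}\zeta\ge0.\tag{7}
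$$
In this case the Smith EDM realizes $\Pi$, and every admissible game is weighted contractive.

*Proof.* If (7) holds, then $\pi\ge u^TW\zeta$, so admissible games are weighted contractive. The Smith EDM realizes $u^TW\zeta$ by [1, Lemma 1 and Remark 7], and hence realizes $\Pi$.

Conversely, let $\nu$ and $S$ realize $\Pi$, and set $M:=2\Pi_{12}$. Both sides of (2) are affine in $u$, so $\nabla_pS=M\nu$.

Let $v$ be a vertex of $\mathbb X$ with tangent cone $C_v$. Suppose that $u^TM\zeta\le0$ for all $\zeta\in C_v$. Then $t\mapsto S(v,tu)$ is nonincreasing, is nonnegative, and vanishes at $t=0$. Thus $S(v,u)=0$, so $v$ is a best response to $u$. This means that $u^T\zeta\le0$ on $C_v$. Farkas' lemma now gives
$$
C_v\subset MC_v.
$$
Since $C_v$ spans $T\mathbb X$, the map $M$ restricts to a bijection of $T\mathbb X$. Its inverse $M^{-1}$ on $T\mathbb X$ maps every $C_v$ into itself.

For distinct strategies $i,j$ of population $r$, take vertices with $v'-v=m^r(e_j-e_i)$. The cone $C_v\cap(-C_{v'})$ is the ray generated by $e_j-e_i$, and $M^{-1}$ preserves it. So $e_j-e_i$ is an eigenvector of $M$ with a positive eigenvalue. The identity $(e_j-e_i)+(e_k-e_j)=e_k-e_i$ shows that these eigenvalues agree within a population. Hence $M=W$ on $T\mathbb X$, with $W$ as in (3).

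It follows that $-tI$ is strictly admissible for large $t$. Theorem 1 then applies, and gives $\zeta^T\Pi_{22}\zeta=\pi(0,\zeta)\ge0$. ∎

**Remark 2 (Surplus and dynamic payoffs).** By Theorem 2, no Nash stationary EDM satisfies Definition 2 with a surplus supply rate $u^T\zeta-\eta|\zeta|^2$, $\eta>0$. The theorem also limits the result for payoff dynamics in [1, Theorem 2]. A payoff model that satisfies its conditions for a realizable $\Pi$ with $\Pi_{11}=0$ also satisfies them for the smaller supply rate $u^TW\zeta$.

With two strategies per population, as in the road split example of [1], a nonzero $\Pi_{11}$ does not help a separable supply rate either. We use the S-lemma [16]: if a quadratic form $q_1$ is positive somewhere, and a quadratic form $q_2$ is nonnegative wherever $q_1$ is, then $q_2\ge\lambda q_1$ for some $\lambda\ge0$.

**Corollary 2.** Let $n^r=2$ for all $r$. If $\Pi$ is separable, nonvacuous and realizable, then every admissible game is weighted contractive.

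*Proof.* Here $\mathcal K^r=\{(u^r,\zeta^r):(u^r)^T\zeta^r\ge0\}$. Theorem 1 and the S-lemma give $\pi^r\ge w^r(u^r)^T\zeta^r$ with $w^r\ge0$. Each $\pi^r$ is nonvacuous by the proof of Theorem 1, so $w^r>0$. ∎

## V. A Converse Theorem for Affine Games

We now suppose that the EDM is given. Admissibility involves only the Jacobian, so a certificate for $F$ also certifies $F+b$ for every constant vector $b$. For affine games, this is the only source of conservatism.

**Theorem 3.** Let a Nash stationary EDM and a matrix $J$ be given. The set $NE(Jx+b)$ is GAS for every $b\in\mathbb R^n$ if and only if the EDM is δ-dissipative with the supply rate
$$
\pi_J(u,\zeta):=|u-J\zeta|^2.
$$

*Proof.* Sufficiency follows from Lemma 1, because $J$ is admissible for $\pi_J$.

For necessity, let $f(x,b):=\nu(x,Jx+b)$, and let $\mathcal A\subset\mathbb X\times\mathbb R^n$ be its zero set. For a continuously differentiable $V(x,b)$, define
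$$
H[V]:=\nabla_xV^Tf+\tfrac14|\nabla_bV|^2.
$$
If $S(x,p):=V(x,p-Jx)$, then the left side of (2) is
$$
\nabla_xV^Tf+\nabla_bV^T(u-J\nu)\le H[V]+\pi_J(u,\nu).
$$
It thus suffices to find $V$ such that $V$ and $\sigma:=-H[V]$ vanish on $\mathcal A$ and are positive elsewhere.

*Step 1: a Lyapunov function for one shift.* Fix $(x_0,b_0)\notin\mathcal A$. Extend $f(\cdot,b_0)$ to the affine hull of $\mathbb X$ by $y\mapsto f(\hat y,b_0)+\hat y-y$, where $\hat y$ is the point of $\mathbb X$ nearest to $y$. This field is Lipschitz. The tangent cone condition gives $(y-\hat y)^Tf(\hat y,b_0)\le0$, so the distance to $\mathbb X$ decays exponentially.

If a compact set is GAS, and a compact subset of it is GAS for the restricted flow, then the subset is GAS [17]. So $NE(Jx+b_0)$ is GAS for the extension. A compact invariant GAS set of a Lipschitz field has a smooth Lyapunov function [18]. We obtain a smooth $U\ge0$ that vanishes exactly on $NE(Jx+b_0)$ and satisfies $\nabla U^Tf(\cdot,b_0)<0$ on the rest of $\mathbb X$.

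*Step 2: localization.* Let $\varepsilon:=U(x_0)/2$ and $\theta:=[U-\varepsilon]_+$. By compactness, there are $\kappa>0$ and a ball $B$ about $b_0$ such that $\nabla U(x)^Tf(x,b)\le-\kappa$ whenever $x\in\mathbb X$, $U(x)\ge\varepsilon$ and $b\in B$. Take a smooth $\chi$ supported in $B$ with $\chi(b_0)=1$, and set $V_0:=c\,\chi(b)^2\theta(x)^2$. Then
$$
H[V_0]\le c\,\chi^2\theta\,\big(-2\kappa+c\,\theta^3|\nabla\chi|^2\big).
$$
For small $c>0$, this is negative wherever $V_0>0$. Elsewhere the gradient of $V_0$ vanishes. The set $\{V_0>0\}$ is relatively open, contains $(x_0,b_0)$, and is disjoint from $\mathcal A$.

*Step 3: summation.* Countably many such sets $\{V_k>0\}$ cover the complement of $\mathcal A$. Choose $\alpha_k>0$ with $\sum_k\alpha_k\le1$, small enough that $V:=\sum_k\alpha_kV_k$ converges uniformly together with its gradient. Convexity gives $H[V]\le\sum_k\alpha_kH[V_k]$. Thus $V>0$ and $H[V]<0$ off $\mathcal A$, while $V$ and its gradient vanish on $\mathcal A$. ∎

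The examples use the following lemma, which is proved in Appendix A.

**Lemma 4.** Let $d=2$, and let $F$ have exactly one equilibrium. Suppose that $(e_j-e_i)^TDF(x)(e_j-e_i)<0$ for all $x\in\mathbb X$ and all distinct strategies $i,j$ of the same population. Then the equilibrium is GAS under the Smith EDM.

### A. Example: A Certificate Beyond Weighted Contraction

Consider one population with three strategies and
$$
J=\begin{bmatrix}2&-1&1\\1&-3&-1\\-1&1&-3\end{bmatrix}.
$$
This is rock–paper–scissors with increasing returns for the first strategy and congestion for the others. It is not weighted contractive, since $\zeta^TJ\zeta=2$ for $\zeta=(2,-1,-1)$.

We check (6). Up to sign, a nonzero tangent vector has the form $\zeta=\alpha(e_i-e_j)+\beta(e_k-e_j)$, where $\{i,j,k\}=\{1,2,3\}$, $i<k$ and $\alpha,\beta\ge0$. For $u=J\zeta$ we have:

| $j$ | $u_i-u_j$ | $u_k-u_j$ |
|---|---|---|
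| 1 | $-\alpha-\beta$ | $5\alpha-\beta$ |
| 2 | $-\alpha$ | $-6\alpha-6\beta$ |
| 3 | $-\alpha-6\beta$ | $-6\beta$ |

If $\alpha>0$, then $i$ gains mass and $u_i<u_j$. If $\alpha=0$, then $k$ gains mass and $u_k<u_j$. So $J$ has the uniqueness property. By Corollary 1, a single EDM and supply rate certify all games whose Jacobians stay sufficiently close to $J$.

The Smith EDM also has a certificate. The values of $\zeta^TJ\zeta$ on the three edge directions are $-1$, $-1$ and $-6$, so Lemma 4 applies for every $b$. By Theorem 3, the Smith EDM is δ-dissipative w.s.r. $\pi_J$.

### B. Example: A Stable Game With No Certificate

Consider two populations of unit mass with two strategies each. Write $\xi:=x^1_1$, $\eta:=x^2_1$ and $s:=\xi+\eta^2$, and let
$$
F^1_1=-s^2-\tfrac14\xi,\qquad F^2_1=-s-\tfrac14\eta,\qquad F^1_2=F^2_2=0.
$$
We show that $NE(F+b)$ is GAS under the Smith EDM for every $b$, although $F$ is not admissible for any realizable supply rate.

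Compare two distinct states, ordered so that $\Delta s\ge0$. If $\Delta s=0$, then each of $\xi,\eta$ that changes moves opposite to its payoff. If $\Delta s>0$, then one of them increases, and its payoff decreases. In both cases $(\Delta F,\Delta x)\notin\mathcal K$, so $F+b$ has only one equilibrium by Lemma 2. The edge values in Lemma 4 are $-2s-\frac14$ and $-2\eta-\frac14$, so this equilibrium is GAS.

Suppose now that $F$ is admissible for a realizable $\Pi$. At $p=0$ we have $\nu=0$ and $\sigma=0$. We also have $\nabla_pS=0$, because $S$ attains its minimum there. Hence (2) gives $\Pi_{11}\succeq0$, and the admissible matrices form a convex set.

Averaging the Jacobians at $(\xi,\eta)=(0,0)$ and $(0,1)$, we find that the affine game
$$
\begin{bmatrix}G^1_1\\G^2_1\end{bmatrix}=-\begin{bmatrix}5/4&2\\1&5/4\end{bmatrix}\begin{bmatrix}\xi-1/2\\\eta-1/2\end{bmatrix},\qquad G^1_2=G^2_2=0,
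$$
is admissible. It has an isolated equilibrium at $(\frac12,\frac12)$ and another equilibrium at $(1,\frac1{10})$. This contradicts Lemma 1.

## VI. Exact Numerical Tests and Their Size

The tests in [1, Section V] search for a supply rate when the Jacobian lies in a set such as $\operatorname{conv}\{A_1,\dots,A_k\}$. For strict admissibility, this search can be extended to all realizable supply rates. Given a face $E$ of $\mathbb X$, possibly a vertex or $\mathbb X$ itself, let $T_E$ be its tangent space and set $\Lambda_E:=T_E^\perp\times T_E$.

**Proposition 1.** Let $J$ have the uniqueness property and be strictly admissible for $\Pi$. Then $\Pi$ is realizable if and only if
$$
\pi\ge0\ \text{ on }\Lambda_E\quad\text{for every face }E.\tag{8}
$$

*Proof.* Necessity follows from Theorem 1, since $\Lambda_E\subset\mathcal K$.

For sufficiency, note that $L(p,x):=p-Jx$ maps $\Gamma$ bijectively onto $\mathbb R^n$. Given $g,g'\in\Gamma$, set $\beta:=L(g-g')$, and let $g(t)\in\Gamma$ be the preimage of $Lg'+t\beta$ for $t\in[0,1]$.

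The set $\Gamma$ is the union of the polyhedra
$$
\Gamma_E:=\{(p,x):\ x\in E\text{ and every point of }E\text{ is a best response to }p\},
$$
which satisfy $\Gamma_E-\Gamma_E\subset\Lambda_E$. Each set $\{t:g(t)\in\Gamma_E\}$ is a projection of a polyhedron, so it is a closed interval or is empty. Hence there is a partition $0=t_0<\dots<t_N=1$ such that $g(t_{i-1})$ and $g(t_i)$ always lie in a common $\Gamma_E$.

The vector $g-g'$ is a convex combination of the quotients $z_i:=(g(t_i)-g(t_{i-1}))/(t_i-t_{i-1})$. These satisfy $\pi(z_i)\ge0$ and $Lz_i=\beta$. The set $\{z\in\mathcal Z:Lz=\beta\}$ is a translate of the graph of $J$, so $\pi$ is concave on it. Thus $\pi(g-g')\ge0$, and Lemma 2 and Theorem 1 apply. ∎

Consequently, $\operatorname{conv}\{A_1,\dots,A_k\}$ is strictly admissible for some realizable supply rate exactly when two conditions hold:

1. $A_1$ has the uniqueness property. By Robinson's theorem [19], this means that the compression of $-A_1$ to each $T_E\ne\{0\}$ has positive determinant.
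2. Some $\Pi$ satisfies (8) and makes each $A_i$ strictly admissible. These are LMIs in $\Pi$.

For one population, (8) is an LMI of order less than $n2^n$. The next result, proved in Appendix B, shows that no LMI of polynomial order can replace it.

**Proposition 2.** Consider one population with $n$ strategies. Let $\mathcal D$ be a set of supply rates defined by an LMI of order $N$, with any number of auxiliary variables. Suppose that $\mathcal D$, like the set defined by (8), has the following properties:

(a) Every member for which $-I$ is strictly admissible is realizable.

(b) Every finite list $-I,A_1,\dots,A_k$ that is strictly admissible for some realizable supply rate is strictly admissible for some member.

Then $N\ge2^{cn^{2/13}}$ for all large $n$, where $c>0$ is an absolute constant.

## VII. Conclusion

A nonvacuous quadratic supply rate is realizable exactly when its strictly admissible games have unique equilibria. Weighted contraction is the limit of the method of [1] when $\Pi_{11}=0$. With general supply rates the method is exact for affine games under constant payoff shifts, but it still misses some stable nonlinear games. It remains open which nonseparable supply rates with $\Pi_{11}\neq0$ have decentralized realizations, and which supply rates can be realized with positive correlation.

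## Appendix A: Proof of Lemma 4

We use Bendixson's divergence argument. Each difference $F_j-F_i$ is strictly monotone along $e_j-e_i$, so it is nonzero almost everywhere in $\mathbb X$. By (1), the divergence of the closed loop field in the plane of $\mathbb X$ is, almost everywhere,
$$
\sum_{i,j:\ F_j>F_i}\Big(-(F_j-F_i)+x_i\,(e_j-e_i)^TDF(x)(e_j-e_i)\Big)<0.
$$
Extend the field to a Lipschitz field on the plane, with flow $\varphi_t$. By Liouville's formula, which holds for Lipschitz fields, the flow maps no nonempty open subset of $\mathbb X$ onto itself. So $\mathbb X$ contains neither a periodic orbit nor a homoclinic loop, as either would enclose such a set.

Let $\bar x$ be the equilibrium. Every point of $\Omega:=\bigcap_{t\ge0}\varphi_t(\mathbb X)$ has its entire orbit in $\mathbb X$. By the Poincaré–Bendixson theorem, both limit sets of this orbit equal $\{\bar x\}$. Since there is no homoclinic loop, $\Omega=\{\bar x\}$.

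The nested compact sets $\varphi_t(\mathbb X)$ therefore shrink to $\bar x$. This uniform attraction, with continuous dependence on initial conditions, gives GAS. ∎

## Appendix B: Proof of Proposition 2

Lee, Raghavendra and Steurer [20, Theorem 1.1] proved the following. If the polytope $\operatorname{conv}\{vv^T:v\in\{0,1\}^\ell\}$ is a linear image of an affine section of a positive semidefinite cone, then that cone has order $2^{\Omega(\ell^{2/13})}$. We build such a representation from $\mathcal D$.

First replace $\mathcal D$ with the set of positive multiples of its members. This preserves (a) and (b), and adds at most $2$ to the order. Label the strategies $0,\dots,\ell+1$, where $\ell=n-2$. For a quadratic form $f$ in $(\zeta_0,\dots,\zeta_\ell)$, set
$$
\pi_{f,s,t}:=f+s\,h+t\,u^T\zeta,\qquad h:=u_0^2+u_{\ell+1}^2+\sum_{i=1}^\ell(u_i+\zeta_i-\zeta_0)^2.
$$
Let $\mathcal F$ consist of those $f$ for which some $s,t\in\mathbb R$ and $\Pi\in\mathcal D$ satisfy
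$$
\pi\le\pi_{f,s,t}\ \text{ on }\mathcal Z,\qquad\pi_{f,s,t}(-\zeta,\zeta)\le-|\zeta|^2\ \text{ on }T\mathbb X.\tag{9}
$$
This set is defined by an LMI of order at most $N+3n$.

*Claim 1: If $f\in\mathcal F$, then $f(1,v)\ge0$ for all $v\in\{0,1\}^\ell$.*

By (9) and (a), $\Pi$ is nonvacuous and realizable, so $\pi_{f,s,t}\ge0$ on $\mathcal K$. The point with $\zeta=(1,v,-1-\sum_iv_i)$ and $u=(0,\mathbf 1-v,0)$ lies in $\mathcal K$. At this point $h=u^T\zeta=0$, which proves the claim.

*Claim 2: If $f(1,v)>0$ for all $v\in\{0,1\}^\ell$, then $f\in\mathcal F$.*

At each point of $\mathcal K$ there is a number $\lambda$ with $\zeta_i(u_i-\lambda)\ge0$ for all $i$. These terms sum to $u^T\zeta$, so $u^T\zeta\ge0$. Consider a nonzero point of $\mathcal K$ with $h=u^T\zeta=0$, where all these terms vanish.

If $\zeta_0=0$, then $0=u^T\zeta=-\sum_{i=1}^\ell\zeta_i^2$, which would make the point zero. So $\zeta_0\ne0$ and $\lambda=u_0=0$. Then $\zeta_i\in\{0,\zeta_0\}$ for $1\le i\le\ell$, and $f>0$ at this point.

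By compactness, $\pi_{f,s,s}>0$ on $\mathcal K\setminus\{0\}$ for large $s$. Take $t\ge s$ so large that $\hat\pi:=\pi_{f,s,t}$ satisfies the second condition in (9). By Theorem 1, $\tilde\pi(z):=\hat\pi(z)-\varepsilon|z|^2$ is realizable for small $\varepsilon>0$.

Each point $z$ of the nonempty compact set $C:=\{z\in\mathcal Z:|z|=1,\ \hat\pi(z)\le0\}$ has $\zeta\ne0$ and $\tilde\pi(z)<0$. By Lemma 3, it lies on the graph of a matrix that is strictly admissible for $\tilde\pi$. That matrix is interior to a polytope of such matrices, whose graphs cover a neighborhood of $z$. Finitely many of these neighborhoods cover $C$.

Apply (b) to $-I$ and the vertices of the corresponding polytopes. The resulting $\Pi\in\mathcal D$ is realizable by (a), so $\pi$ is convex in $u$. Hence $\pi<0$ on $C$, and the S-lemma gives $\pi\le\mu\hat\pi$ on $\mathcal Z$ for some $\mu\ge0$.

If $\mu=0$, then $\pi$ is negative semidefinite and vanishes on $\mathcal K$. Since $\mathcal K$ spans $\mathcal Z$, this would give $\pi=0$, which is false. So $\mu>0$, and $\Pi/\mu\in\mathcal D$ satisfies (9). This proves the claim.

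The two claims show that the dual cone of $\mathcal F$ is generated by the matrices $(1,v)(1,v)^T$ with $v\in\{0,1\}^\ell$. Its section with top left entry $1$ projects onto the polytope above.

Restrict the LMI for $\mathcal F$ to the affine hull of its solution set and to the smallest face of the semidefinite cone containing its feasible values. It is then strictly feasible. Since $\mathcal F$ has nonempty interior, semidefinite duality represents its dual cone as a linear image of a section of a semidefinite cone of order at most $N+3n+1$; see also [21]. Therefore $N+3n+1\ge2^{\Omega((n-2)^{2/13})}$, and the result follows. ∎
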